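# Homomorphic Matrix Completion by Counting Witnesses

Claude

*Autonomous unpublished manuscript*

## Abstract

When a server completes a masked low-rank matrix for its users, removing the mask should return their true data. The main theorem of Liu, Li and Wang states that this *homomorphism property* holds for an $n_1\times n_2$ matrix, $n_1\le n_2$, at a sampling rate of order $\overline\mu_0\overline r\log n_2/n_1$, where $\overline\mu_0$ and $\overline r$ are the coherence and rank after masking. We give a short, self-contained proof. First, we read coherence as the probability that a row lies in a random basis. Secondly, one minimization assigns to each wrong completion a set of entries that the sample must have missed. Thirdly, we count these sets by linear independence and take a union bound. The proof needs only elementary linear algebra and Markov's inequality, and gives the explicit constant $100$. Finally, it removes a logarithmic term from the sample cost of encryption.

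## 1 Introduction

Low-rank matrix completion asks for a rank-$r$ matrix given a random subset of its entries [2]. For an $n\times n$ matrix of coherence $\mu_0$, order $\mu_0nr\log n$ entries are necessary in general [3]. Nuclear-norm minimization was shown to succeed with an additional factor $\log n$ [4], then $\log(2\mu_0r)$ [5], and recently with no additional factor [6, 7]. These guarantees rest on dual certificates and random matrix estimates. They do not by themselves exclude a second rank-$r$ completion with larger nuclear norm.

Liu, Li and Wang [1] mask the data with a random low-rank matrix before outsourcing the completion. Their main theorem [1, Theorem 3] asserts uniqueness under the *rank constraint*, with a single logarithm, both before and after masking. Their proof uses Rudelson's selection estimate to show that sampling is injective on a tangent space. This leaves a gap, because such injectivity does not imply uniqueness (Section 3.1).

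The closest work, and the only other proof of rank-constrained uniqueness at this rate that we know, is by Yan et al. [7, Theorem B.1 and Remark B.6]. It applies over any field, under a support condition implied by incoherence. It combines coordinate peeling with the zero-pattern theorem of Rónyai, Babai and Ganapathy [8]. Earlier, Golovnev, Regev and Weinstein [9] counted low-rank matrices through sparse row and column bases of a well-chosen submatrix, and Alon et al. [10] combined that idea with [8]. Our argument belongs to this family and borrows that counting strategy. We know the proof in [7] only from its description in their Section 1.1, so individual steps may overlap with their appendix.

In this paper, we reduce the theorem to three short lemmas. First, the Cauchy–Binet formula turns coherence into a random invertible submatrix, and every later use of incoherence is an expectation. Then, all deletion of rows and columns is done by one minimization, with no iteration to analyze. Finally, we compare only sets of equal size, so the polynomial argument of [8] becomes the fact that a diagonal matrix with nonzero diagonal is invertible. We invoke no zero-pattern theorem, matrix concentration inequality, dual certificate or transfer between sampling models.

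## 2 Homomorphic Matrix Completion Problem

We fix notation and then recall the property to be proved.

### 2.1 Notations and Preliminaries

**Notations**: Matrices are real and of size $n_1\times n_2$, with $n_1\le n_2$ and $n_2\ge2$. Logarithms are natural. A *line* is a row or a column, and a *cell* is a position $(i,j)$. We write $X[A,B]$ for the submatrix with rows $A$ and columns $B$, which keep their original indices. We write $A+i$ for $A\cup\{i\}$, and $\triangle$ for symmetric difference. The *cross* of $(A,B)$ is the set of cells with $i\in A$ or $j\in B$. An empty matrix has rank $0$, and the $0\times0$ determinant is $1$.

The observed set $\Omega$ either contains each cell independently with probability $p$, or is a uniformly random set of $m=pn_1n_2$ cells. In both models, a fixed set $S$ of cells satisfies

$$\mathbb P(\Omega\cap S=\emptyset)\le e^{-p|S|},\tag{1}$$

since this probability is at most $(1-p)^{|S|}$ or $(1-|S|/(n_1n_2))^m$, respectively.

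**Definition 1.** *(Coherence [2]) A matrix of rank $r\ge1$ with compact SVD $U\Sigma V^\top$ is $\mu_0$-incoherent if $\|U^\top e_i\|_2^2\le\mu_0r/n_1$ and $\|V^\top e_j\|_2^2\le\mu_0r/n_2$ for all $i,j$.*

If $A$ indexes a row basis and $B$ a column basis of a matrix $Y$, then $Y[A,B]$ is invertible. For $i\notin A$ and $j\notin B$, the matrix $Y[A+i,B+j]$ is singular. Replacing its $(i,j)$ entry by $x$ therefore gives a matrix with determinant

$$\pm(x-Y_{ij})\det Y[A,B].\tag{2}$$

### 2.2 Problem Formulation

The plaintext $M$ is a fixed matrix of rank $r\ge1$. The scheme of [1] draws public keys $K\in\mathbb R^{n_1\times k}$ and Gaussian private keys $R\in\mathbb R^{k\times n_2}$, independently of each other and of $\Omega$. Here $k\ge1$ and $r+k\le n_1$. The cyphertext is $\overline M=M+KR$, and decryption subtracts $KR$.

As in [1, Appx. C.5], the cyphertext has rank $\overline r=r+k$. This holds almost surely for continuously distributed keys (Appx. B.5). The two completion problems are

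$$\text{find }X\text{ with }X=M\text{ on }\Omega\text{ and }\operatorname{rank}X\le r,\tag{3}$$

$$\text{find }X\text{ with }X=\overline M\text{ on }\Omega\text{ and }\operatorname{rank}X\le\overline r.\tag{4}$$

**Definition 2.** *(Homomorphism property [1]) The property holds if (3) and (4) each have exactly one solution, and the solution of (4) decrypts to that of (3).*

## 3 Counting Framework for Matrix Completion

We explain why a global argument is needed, and introduce the one property of $M$ that it uses.

### 3.1 The Tangent Space Does Not Decide Uniqueness

Let $T$ be the space of matrices $UP^\top+QV^\top$, with $P,Q$ arbitrary. The argument for [1, Lemma 3] infers uniqueness whenever no nonzero element of $T$ vanishes on $\Omega$. Let $\Omega$ consist of the off-diagonal cells, and take

$$M=\begin{pmatrix}1&1&1&1\\1&1&1&1\\1&-1&1&-1\\1&-1&1&-1\end{pmatrix},\qquad X=\begin{pmatrix}-1&1&1&1\\1&-1&1&1\\1&-1&-1&-1\\1&-1&1&1\end{pmatrix}.$$

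Every $D\in T$ satisfies $x^\top Dy=0$ for $x\in\{e_1-e_2,e_3-e_4\}$ and $y\in\{e_1-e_3,e_2-e_4\}$. For diagonal $D$, these four equations force $D=0$. Yet $M$ and $X$ both have rank $2$ and agree on $\Omega$. This is the distinction between local and global completability studied in [11].

### 3.2 Our Idea: Reading Coherence as a Probability

**Definition 3.** *(Spread matrix) A matrix $M$ of rank $r\ge1$ is $\alpha$-spread if there are independent random sets $A$ of $r$ rows and $B$ of $r$ columns such that $M[A,B]$ is always invertible, and $\mathbb P(i\in A)\le\alpha$ and $\mathbb P(j\in B)\le\alpha$ for all $i,j$.*

**Lemma 1.** *A $\mu_0$-incoherent matrix of rank $r$ is $(\mu_0r/n_1)$-spread.*

The proof, in Appx. A, uses the standard determinantal measure on bases [12].

**Interpretation**: If a wrong completion has $N$ errors, the random cross contains at most $2\alpha N$ of them on average. By (2), a matrix is determined by the cross of a row basis and a column basis. We therefore aim to describe $N$ errors by $O(\alpha N)$ indices.

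## 4 Homomorphism Property Holds by a Union Bound

All proofs for this section are in Appx. B.

**Overview**: We attach a set of erroneous cells, called a witness, to each competing matrix. Lemma 2 shows that witnesses are large, and Lemma 3 shows that they are few. So $\Omega$ meets all of them with high probability, which gives uniqueness (Theorem 1) and the homomorphism property (Theorem 2).

### 4.1 Sufficient Condition for Unique Completion

Let $M$ be $\alpha$-spread of rank $r$. For each $X\ne M$ of rank at most $r$, choose a row set $I$ and a column set $J$ that minimize

$$\operatorname{rank}X[I,J]+2\alpha t,\qquad t=(n_1-|I|)+(n_2-|J|).\tag{5}$$

Thus each deleted line costs $2\alpha$. Such penalized ranks are familiar from matroid base packing [13]. The *witness* of $X$ is

$$S=\{(i,j)\in I\times J:\ X_{ij}\ne M_{ij}\}.$$

The family of witnesses does not depend on $\Omega$. If $\Omega$ meets every witness, then $M$ is the only solution of (3).

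**Lemma 2.** *(**Witnesses are large**) The above choice satisfies $\alpha|S|\ge t$ and $\alpha|S|\ge1/2$.*

### 4.2 Number of Witnesses

**Lemma 3.** *(**Witnesses are few**) For each $N$, at most $2n_2^{90\alpha N}$ distinct sets of size $N$ are witnesses.*

### 4.3 Sample Complexity for Exact Recovery

**Theorem 1.** *Let $M$ be $\alpha$-spread and $\beta\ge1$. If $p\ge100\,\alpha\beta\log n_2$, then $M$ is the only solution of (3) with probability at least $1-n_2^{-\beta}$.*

The next statement is [1, Theorem 3], with $C_0=100$ and failure probability $n_2^{-\beta}$ in place of $3n_2^{-\beta}$.

**Theorem 2.** *(**Homomorphism property**) Fix any keys for which $\overline M$ has rank $\overline r=r+k$ and is $\overline\mu_0$-incoherent. Let $\beta\ge1$ and*

$$p\ge\frac{100\,\overline\mu_0\overline r\,\beta\log n_2}{n_1}.$$

*Then the homomorphism property holds with probability at least $1-n_2^{-\beta}$.*

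Spread is easy to track through encryption, so we also obtain a bound in terms of the plaintext.

**Corollary 1.** *Let $M$ be $\mu_0$-incoherent. Suppose that $K$ has a density, or spans a uniformly random $k$-dimensional subspace. If $\beta\ge1$ and $p\ge100(\mu_0r+k)\beta\log n_2/n_1$, then the homomorphism property holds with probability at least $1-n_2^{-\beta}$.*

This sharpens [1, Corollary 1], which has $C\max(k,\log n_2)$ in place of $k$.

## 5 Conclusion and Future Work

We proved the homomorphism theorem of [1] at its stated sampling rate, for rectangular matrices and both sampling models, with no incoherence assumption on competing completions. The result concerns uniqueness. The running time of a solver and the privacy claims of [1] are separate questions. It would be interesting to find the best constant, and to see whether witnesses can be counted in the same way for tensors.

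## A Proof for Section 3

### A.1 Proof of Lemma 1

Let $U_A$ consist of the rows of $U$ indexed by $A$, and put $u_i=U^\top e_i$. Give each $r$-set $A$ probability $\det(U_A)^2$. By Cauchy–Binet, these numbers sum to $\det(U^\top U)=1$. The same formula with row $i$ removed gives

$$\mathbb P(i\notin A)=\det(I_r-u_iu_i^\top)=1-\|u_i\|_2^2.$$

Draw $B$ independently from $V$ in the same way. All inclusion probabilities are at most $\mu_0r/n_1$, and $M[A,B]=U_A\Sigma V_B^\top$ is invertible. $\square$

## B Proofs for Section 4

Throughout, $(A,B)$ is the random pair of Definition 3.

### B.1 Proof of Lemma 2

We average over invertible submatrices, as in lower bounds for matrix rigidity [14]. Deleting a line or changing an entry lowers rank by at most one. Starting from $M[A,B]$, this gives

$$r\le\operatorname{rank}X[A\cap I,B\cap J]+|A\setminus I|+|B\setminus J|+|S\cap(A\times B)|.\tag{6}$$

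Compare the minimizer of (5) with deleting nothing, and then take expectations in (6):

$$\operatorname{rank}X[I,J]+2\alpha t\ \le\ r\ \le\ \operatorname{rank}X[I,J]+\alpha t+\alpha^2|S|.$$

Hence $t\le\alpha|S|$.

Suppose that $\alpha|S|<1/2$. Then $t=0$, so $S$ contains every cell where $X$ and $M$ differ. The cross of $(A,B)$ contains on average at most $2\alpha|S|<1$ cells of $S$. For some outcome, therefore, $X=M$ on the whole cross. In particular, $A$ and $B$ index bases of $X$. For every cell $(i,j)$ off the cross, (2) gives

$$0=\det M[A+i,B+j]=\pm(M_{ij}-X_{ij})\det X[A,B].$$

Thus $X=M$, a contradiction. $\square$

### B.2 Proof of Lemma 3

Put $\ell=\alpha N$ and $q=n_2^2+1\le n_2^{7/3}$. For each witness $S$ of size $N$, fix one triple $(X,I,J)$ that produces it, and write $Y=X[I,J]$.

Call $S$ *light* if at most $4\ell$ of its cells lie in the cross of $(A,B)$. By Markov's inequality, each $S$ is light with probability at least $1/2$. So some outcome $(A,B)$ makes at least half of these witnesses light, and we fix that outcome. Since $q^{37}\le n_2^{90}$, it suffices to show that at most $q^{37\ell}$ witnesses are light.

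**First, $Y$ has bases with few errors.** Let $w_i$ be the number of cells of $S$ in row $i$. Scan the rows of $Y$ in nondecreasing order of $w_i$, keeping each row that is outside the span of the earlier ones. This gives a row basis $G$.

For $h\ge1$, deleting all rows with $w_i\ge h$ lowers the rank of $Y$ by exactly $|\{i\in G:w_i\ge h\}|$. By minimality in (5),

$$|\{i\in G:w_i\ge h\}|\le2\alpha\,|\{i\in I:w_i\ge h\}|.$$

Summing over $h=1,2,\dots$ gives $\sum_{i\in G}w_i\le2\ell$. Likewise, $Y$ has a column basis $H$ containing at most $2\ell$ cells of $S$.

**Secondly, each light witness has a short label.** By (6) and Lemma 2,

$$\operatorname{rank}X[A\cap I,B\cap J]\ge r-t-4\ell\ge r-5\ell.$$

Take a maximal independent set of rows of $Y$ within $A\cap I$, and extend it by rows of $G$ to a row basis $A'$ of $Y$. Then $|A'\cap A|\ge r-5\ell$ and $|A'|\le r=|A|$, so $|A'\triangle A|\le10\ell$. Build a column basis $B'$ from $B$ and $H$ in the same way.

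Let $F$ be the part of $S$ in the cross of $(A',B')$. Since $A'\subseteq A\cup G$ and $B'\subseteq B\cup H$, we have $|F|\le4\ell+2\ell+2\ell=8\ell$.

The *label* of $S$ is $(I,J,A',B',F)$. It is determined by four sets: the deleted lines, $A'\triangle A$, $B'\triangle B$, and $F$. Their sizes are at most $\ell$, $10\ell$, $10\ell$ and $8\ell$. Each lies in a ground set of at most $n_2^2$ elements, which has at most $q^x$ subsets of size at most $x$. So there are at most $q^{29\ell}$ labels.

**Finally, few witnesses share a label.** We use the product polynomials of [8]. Fix a label, and let $Z(z)$ be $M$ with its entries in $F$ replaced by distinct variables $z=(z_e)_{e\in F}$. For each witness $S$ with this label, $S\setminus F$ lies in $(I\setminus A')\times(J\setminus B')$, and we define

$$g_S(z)=\prod_{(i,j)\in S\setminus F}\det Z(z)[A'+i,B'+j].$$

Let $S^*$ be any witness of size $N$ with the same label, produced by $X^*$, and let $z^*$ list the entries of $X^*$ in $F$. Inside $I\times J$, the matrices $Z(z^*)$ and $X^*$ agree on the cross of $(A',B')$. By (2), applied to $X^*[I,J]$,

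$$g_S(z^*)=\pm\prod_{(i,j)\in S\setminus F}\Big((M_{ij}-X^*_{ij})\det X^*[A',B']\Big).$$

This is nonzero exactly when $S\setminus F\subseteq S^*$. Both witnesses contain $F$ and have size $N$, so this happens exactly when $S=S^*$.

The polynomials $g_S$ are therefore linearly independent. Each has degree at most $N\le n_2^2$ in each variable, so they lie in a space of dimension $q^{|F|}\le q^{8\ell}$. Hence at most $q^{29\ell}q^{8\ell}=q^{37\ell}$ witnesses are light. $\square$

### B.3 Proof of Theorem 1

By Lemma 2, every witness has size $N$ with $1/(2\alpha)\le N\le n_2^2$. By (1) and Lemma 3, the probability that $\Omega$ misses some witness is at most

$$\sum_{1/(2\alpha)\le N\le n_2^2}2n_2^{(90-100\beta)\alpha N}\ \le\ 2n_2^{2-5\beta}\ \le\ n_2^{-\beta}.$$

Outside this event, every $X\ne M$ of rank at most $r$ differs from $M$ somewhere on $\Omega$. $\square$

### B.4 Proof of Theorem 2

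Apply Lemma 1 and Theorem 1 to $\overline M$. With probability at least $1-n_2^{-\beta}$, it is the only solution of (4).

On this event, let $X$ solve (3). Then $X+KR$ agrees with $\overline M$ on $\Omega$ and has rank at most $r+k=\overline r$. Hence $X+KR=\overline M$, that is, $X=M$. Both solutions are unique, and $\overline M$ decrypts to $M$. $\square$

### B.5 Proof of Corollary 1

Write $\overline M=[U\Sigma,K]\,[V,R^\top]^\top$. Draw $A$ as in Lemma 1, and enlarge it to $\overline A$ by $k$ of the other $n_1-r$ rows, chosen uniformly.

The minor of $[U\Sigma,K]$ on the rows $\overline A$ is a nonzero polynomial in $K$, as one sees by taking the columns of $K$ to be the coordinate vectors of the added rows. If $K$ has a density, these finitely many minors are almost surely all nonzero. This event depends only on the span of $K$, so the Gaussian case also covers a uniformly random span.

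Construct $\overline B$ independently from $[V,R^\top]$ in the same way. For almost all keys, $\overline M$ then has rank $r+k$, and $\overline M[\overline A,\overline B]$ is always invertible.

Put $a=\mu_0r/n_1$. Summing the row bounds in Definition 1 gives $a\ge r/n_1$. Since $\mathbb P(i\in A)\le a$ and $k\le n_1-r$,

$$\mathbb P(i\in\overline A)\le a+(1-a)\frac{k}{n_1-r}\le\frac{\mu_0r+k}{n_1}.$$

The column bound is the same with $n_2\ge n_1$ in place of $n_1$. So $\overline M$ is almost surely $((\mu_0r+k)/n_1)$-spread. Theorem 1 gives uniqueness in (4), and the second paragraph of Appx. B.4 completes the proof. $\square$
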